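# Worst-case Convergence Rates for Regularized State-constrained Optimal Control of the Navier-Stokes Equations with Localized Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how slowly the Moreau-Yosida regularization of pointwise velocity bounds can converge when a stationary Navier-Stokes flow is controlled from a subdomain. For $C^2$ bounds, under a Slater condition and the usual condition on the viscosity, the constraint violation and the error in the optimal value are $O(\gamma^{-1/2}\log\gamma)$ in two dimensions and $O(\gamma^{-1/4})$ in three. We construct problems with smooth data and the no-backflow constraint $y_1\ge0$ whose multiplier is a Dirac measure at a corner or a cusp of the control domain. They attain the planar rate, logarithm included, and come arbitrarily close to the three-dimensional exponent. Under an additional growth condition, the worst-case exponents for the control error are $1/4$ and $1/8$, and in the plane a logarithmic factor is again unavoidable. All these rates are slower than those for the Poisson equation with the constraint $y\ge0$.

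*Mathematics Subject Classifications:* 35Q30, 49K20, 49M15, 76D55.

*Keywords:* Optimal control, Navier-Stokes equations, state constraints, Moreau-Yosida regularization, lower bounds.

## 1. Introduction

This article is concerned with the accuracy of the penalty approach to the problem

$$
\begin{cases}
\min\ J(y,u)=\frac12\int_\Omega|y-z_d|^2\,dx+\frac\alpha2\int_\omega|u|^2\,dx\\
\text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=\mathcal Bu,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=g\ \text{ on }\Gamma,\\
y_a\le y\le y_b\ \text{ in }\bar\Omega.
\end{cases}\tag{$\mathcal P$}
$$

Here $\Omega\subset\mathbb R^d$ with $d\in\{2,3\}$, the control acts on a subdomain $\omega$, and $\mathcal B$ is the extension by zero. The bounds are understood componentwise. The regularized problem $(\mathcal P_\gamma)$ drops them and minimizes

$$J_\gamma(y,u)=J(y,u)+\tfrac\gamma2\|\max(0,y-y_b)\|^2+\tfrac\gamma2\|\min(0,y-y_a)\|^2 .$$

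Ito and Kunisch [11] used this regularization to make semi-smooth Newton methods applicable to linear elliptic problems with state constraints. De los Reyes and Kunisch [6] carried it over to $(\mathcal P)$ for $d=2$, with the suppression of backflow as the motivating application. They proved convergence of subsequences as $\gamma\to\infty$, without a rate. Optimality conditions for $d=3$ are given in [5], and boundary controls are treated in [7].

For scalar elliptic equations, rates were obtained by Hintermüller and Hinze [9] and by Hintermüller, Schiela and Wollner [10]. The latter is the work closest to ours. It interpolates between an $L^1$ bound for the multipliers and Hölder bounds for the states. This gives a constraint violation of order $\gamma^{-1/2+\epsilon}$ for $d=2$ and $\gamma^{-1/4+\epsilon}$ for $d=3$, and half these exponents for the control. Sharpness is supported there by computations with isolated active points. On the other hand, Casas, Mateos and Vexler [4] showed that scalar problems with regular bounds and control in the whole domain have multipliers in $H^{-1}$, so that Dirac measures do not occur. One might therefore hope for better rates when the velocity bounds are constant.

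We show that this hope fails for localized controls. Let $\delta_\gamma$ be the largest pointwise violation of the bounds by a regularized solution $(y_\gamma,u_\gamma)$, and put

$$j_\gamma=J(y^*,u^*)-J_\gamma(y_\gamma,u_\gamma)\ge0,\qquad \eta_\gamma=\|u_\gamma-u^*\| .$$

Up to constants, our results are the following.

| | Upper bound for $(\mathcal P)$ | Lower bound in our examples | Upper bound for Poisson, $y\ge0$ |
|---|---|---|---|
| $d=2$: $\delta_\gamma,\ j_\gamma$ | $\gamma^{-1/2}\log\gamma$ | $\gamma^{-1/2}\log\gamma$ | $\gamma^{-1/2}$ |
| $d=2$: $\eta_\gamma$ | $\gamma^{-1/4}(\log\gamma)^{1/2}$ | $\gamma^{-1/4}(\log\gamma)^{3/8}$ | $\gamma^{-1/4}$ |
| $d=3$: $\delta_\gamma,\ j_\gamma$ | $\gamma^{-1/4}$ | $\gamma^{-1/4-\epsilon}$ | $\gamma^{-2/5}$ |
| $d=3$: $\eta_\gamma$ | $\gamma^{-1/8}$ | $\gamma^{-1/8-\epsilon}$ | $\gamma^{-1/5}$ |

The upper bounds for $(\mathcal P)$ hold along convergent sequences, for $C^2$ bounds, under the Slater and viscosity conditions of [6]. Those for $\eta_\gamma$ also need a growth condition. The examples satisfy all these hypotheses, and have constant bounds and small smooth data $z_d$ and $g$. Their control domain has a corner for $d=2$, where it may be a triangle, and a cusp depending on $\epsilon$ for $d=3$. The exact power of the logarithm in the second row remains open.

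The loss is caused by the pressure. The Hessian of the fundamental solution of the Laplacian is trace-free away from the origin, whereas a component of the Stokes fundamental solution has a positive definite Hessian in some directions. A singular force confined to these directions can produce a strict minimum of $y_1$ exactly at its singularity. Logarithmic divergence of singular integrals at corners is familiar from ideal flow, see [1]. Here it combines with the logarithm of the adjoint state.

Section 2 collects the hypotheses and the optimality system. The upper bounds are proved in Sect. 3. In Sect. 4 we construct problems with a Dirac multiplier, and in Sect. 5 we derive the lower bounds from them.

## 2. Problem Statement and Optimality System

Throughout, $\Omega$ is a bounded domain with $C^2$ boundary $\Gamma$, and $\nu,\alpha>0$, $z_d\in\mathbf L^2(\Omega)$, $g\in\mathbf H^{3/2}(\Gamma)$, $y_a,y_b\in\mathbf C^2(\bar\Omega)$. The $L^2$ norm and inner product carry no index. Constants $c,C>0$ do not depend on $\gamma$, and $\asymp$ denotes two-sided bounds with such constants. We set

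$$V=\{v\in\mathbf H_0^1(\Omega):\operatorname{div}v=0\},\qquad \|v\|_V=\|\nabla v\|,\qquad \mathcal W=\mathbf H^2(\Omega)\cap V\subset\mathbf C^{0,1/2}(\bar\Omega),$$

$$\mathcal M(y)=\sup_{v\in V\setminus\{0\}}\frac{|((v\cdot\nabla)y,v)|}{\|v\|_V^2},\qquad \mathcal A_yw=-\nu\Delta w+(y\cdot\nabla)w+(w\cdot\nabla)y .$$

We recall some standard facts (cf. [5], [6], [12]). Let $(y^*,u^*)$ satisfy the state equations with $\nu>\mathcal M(y^*)$. For any other solution $(y,u)$ of these equations, $w=y-y^*\in\mathcal W$ satisfies

$$\mathcal A_{y^*}w+(w\cdot\nabla)w+\nabla q=\mathcal B(u-u^*).\tag{1}$$

Testing with $w$ and using Stokes regularity gives

$$(\nu-\mathcal M(y^*))\|w\|_V\le C_\Omega\|u-u^*\|,\qquad \|w\|_{\mathbf H^2}\le C\|u-u^*\|,\tag{2}$$

the latter for $u$ in bounded sets. In particular, $(\mathcal P_\gamma)$ has solutions.

For solenoidal $y$ close to $y^*$ in $\mathbf H^2$, the equation $\mathcal A_yw+\nabla q=f$ has a bounded solution operator $S_y:\mathbf L^2(\Omega)\to\mathcal W$, which is Lipschitz continuous in $y$. The same holds for the adjoint equation. Near $u^*$ the state is a smooth function $G(u)$ of the control, with $G'(u)=S_{G(u)}\mathcal B$.

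**Assumption 2.1:** The pair $(y^*,u^*)$ solves $(\mathcal P)$, $\nu>\mathcal M(y^*)$, and there is $\bar h\in\mathbf L^2(\omega)$ with $y_a<y^*+S_{y^*}\mathcal B\bar h<y_b$ in $\bar\Omega$.

These are the hypotheses of [6]. The next condition is of second-order type and is used only for the control error.

**Assumption 2.2:** There is a finite vector measure $\mu^*$ such that $\langle\mu^*,\bar y-y^*\rangle\le0$ for all continuous $\bar y$ with $y_a\le\bar y\le y_b$ and $\bar y|_\Gamma=g$, and such that, for $u$ near $u^*$,

$$J(G(u),u)-J(y^*,u^*)+\langle\mu^*,G(u)-y^*\rangle\ge c\|u-u^*\|^2 .$$

A solution of $(\mathcal P_\gamma)$ with $u_\gamma$ near $u^*$ has an adjoint state $\lambda_\gamma\in\mathcal W$ satisfying

$$-\nu\Delta\lambda_\gamma-(y_\gamma\cdot\nabla)\lambda_\gamma+(\nabla y_\gamma)^T\lambda_\gamma+\nabla q_\gamma=z_d-y_\gamma-\mu_\gamma,\qquad \alpha u_\gamma=\lambda_\gamma|_\omega,\tag{3}$$

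where $\mu_\gamma=\gamma\max(0,y_\gamma-y_b)+\gamma\min(0,y_\gamma-y_a)$. Consequently,

$$(\lambda_\gamma,f)=(z_d-y_\gamma-\mu_\gamma,S_{y_\gamma}f)\quad\text{for all }f\in\mathbf L^2(\Omega),\qquad \|\lambda_\gamma\|_{\mathbf H^2}\le C(1+\|\mu_\gamma\|).\tag{4}$$

The Stokes fundamental solution [8, Chap. IV] is

$$E(x)=\frac1{4\pi}\Big(-\log|x|\,I+\frac{x\otimes x}{|x|^2}\Big)\quad(d=2),\qquad E(x)=\frac1{8\pi}\Big(\frac I{|x|}+\frac{x\otimes x}{|x|^3}\Big)\quad(d=3).$$

It has the form $E=(\Delta\Phi)I-D^2\Phi$ with $-\Delta^2\Phi=\delta_0$, where $8\pi\Phi=|x|^2(\frac32-\log|x|)$ and $8\pi\Phi=|x|$, respectively. We put $\ell(s)=\log(2+1/s)$ for $d=2$ and $\ell(s)=1/s$ for $d=3$. Functions are extended by zero in convolutions.

**Lemma 2.3:** *Let $v,f,F_k\in\mathbf L^1(\Omega)$ satisfy $\operatorname{div}v=0$ and $-\nu\Delta v+\nabla q=f+\sum_k\partial_kF_k$ in $\Omega$. On each compact subset of $\Omega$, the $C^2$ norm of $v-\nu^{-1}(E*f+\sum_k\partial_kE*F_k)$ is at most a constant times the sum of the $L^1$ norms of $v$, $f$ and the $F_k$.*

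**Proof:** The difference obeys this bound in $\mathbf L^1(\Omega)$. It solves the homogeneous Stokes system, so it is biharmonic, and interior estimates apply. □

## 3. Upper Bounds for the Regularized Problems

Define $\rho_\gamma=\gamma^{-1/2}\log\gamma$ for $d=2$ and $\rho_\gamma=\gamma^{-1/4}$ for $d=3$. We follow the strategy of [10], but replace the Hölder estimate by an endpoint estimate for mean values.

**Theorem 3.1:** *Let Assumption 2.1 hold, and let $(y_\gamma,u_\gamma)$ be solutions of $(\mathcal P_\gamma)$ with $u_\gamma\to u^*$ in $\mathbf L^2(\omega)$ along a sequence $\gamma\to\infty$. Then, for large $\gamma$,*

$$\|\mu_\gamma\|_{\mathbf L^1}\le C,\qquad \delta_\gamma+j_\gamma+\gamma^{-1}\|\mu_\gamma\|^2\le C\rho_\gamma .$$

*If Assumption 2.2 also holds, then $\eta_\gamma^2\le C\rho_\gamma$.*

**Proof:** We first bound the mass of $\mu_\gamma$. Let $w_\gamma=S_{y_\gamma}\mathcal B\bar h$. By (2) there is $\sigma>0$ such that, for large $\gamma$,

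$$y_a+\sigma\le y_\gamma+w_\gamma\le y_b-\sigma .\tag{5}$$

Hence $\mu_{\gamma,i}w_{\gamma,i}\le-\sigma|\mu_{\gamma,i}|$ for each component $i$. By (4),

$$\sigma\|\mu_\gamma\|_{\mathbf L^1}\le-(\mu_\gamma,w_\gamma)=\alpha(u_\gamma,\bar h)-(z_d-y_\gamma,w_\gamma)\le C .$$

Using (4) once more, we get $\|\lambda_\gamma\|\le C$. The functions $w_\gamma$ vanish on $\Gamma$ and are equicontinuous, so all $\mu_\gamma$ are supported in one compact subset of $\Omega$.

Next we claim that, for each compact $K\subset\Omega$,

$$\int_{\Omega\cap B_s(x_0)}\big(|\lambda_\gamma|+|(y_\gamma\cdot\nabla)y_\gamma|\big)\,dx\le Cs^d\ell(s),\qquad x_0\in K,\ s>0.\tag{6}$$

Only small $s$ need be considered. The function $f=z_d-y_\gamma-\mu_\gamma-(\nabla y_\gamma)^T\lambda_\gamma$ is bounded in $\mathbf L^1$, and $F_k=y_{\gamma,k}\lambda_\gamma$ is bounded in $\mathbf L^2$. Moreover, $(y_\gamma\cdot\nabla)y_\gamma$ is bounded in $\mathbf H^1$. We apply Lemma 2.3 to (3), and the Riesz potential bound for $H^1$ functions to the convective term. Near $K$, the integrand in (6) is then at most

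$$C+C\int_\Omega\ell(|x-\xi|)\,|f(\xi)|\,d\xi+\int_\Omega|x-\xi|^{1-d}\tilde f(\xi)\,d\xi,\qquad \|\tilde f\|\le C.$$

The averages of the two kernels over $x\in B_s(x_0)$ are at most $C\ell(s)$ and $C(s+|x_0-\xi|)^{1-d}$. The second of these has $L^2(\Omega)$ norm at most $C\ell(s)^{1/2}$. This proves (6).

Now let $D_r(\xi)=E(\xi)-|B_r|^{-1}\int_{B_r}E(\xi+z)\,dz$. Scaling and Taylor's formula give

$$|D_r(\xi)|\le Cr^{3-d}|\xi|^{-1}\quad(|\xi|\le2r),\qquad |D_r(\xi)|\le Cr^2|\xi|^{-d}\quad(|\xi|\ge2r).$$

Apply Lemma 2.3 to the state equation, with $f=\mathcal Bu_\gamma-(y_\gamma\cdot\nabla)y_\gamma$. Split $D_r*f(x_0)$ into annuli of radii $s=2^kr\le2\operatorname{diam}\Omega$, $k\in\mathbb Z$. For $x_0\in K$ and small $r$, (6) yields

$$\Big|y_\gamma(x_0)-\frac1{|B_r|}\int_{B_r(x_0)}y_\gamma\Big|\le Cr^2+Cr^{3-d}\sum_{s\le2r}s^{d-1}\ell(s)+Cr^2\sum_{s>2r}\ell(s)\le C\Theta(r),$$

where $\Theta(r)=r^2\ell(r)^2$ for $d=2$ and $\Theta(r)=r$ for $d=3$. Choose $x_0$ as a point of largest violation. Since $y_a$ and $y_b$ are of class $C^2$,

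$$\delta_\gamma\le\frac C{\gamma r^d}\int_{B_r(x_0)}|\mu_\gamma|\,dx+C\Theta(r).\tag{7}$$

The choices $r=\gamma^{-1/4}(\log\gamma)^{-1/2}$ for $d=2$ and $r=\gamma^{-1/4}$ for $d=3$ give $\delta_\gamma\le C\rho_\gamma$.

It remains to bound the other quantities by $\delta_\gamma$. Clearly $\|\mu_\gamma\|^2\le C\gamma\delta_\gamma\|\mu_\gamma\|_{\mathbf L^1}$. For $t=2\delta_\gamma/\sigma$, the state

$$G(u_\gamma+t\bar h)=(1-t)y_\gamma+t(y_\gamma+w_\gamma)+O(t^2)$$

is feasible for large $\gamma$, by (5). Thus $J(y^*,u^*)\le J(y_\gamma,u_\gamma)+C\delta_\gamma$, and $j_\gamma\le C\delta_\gamma$.

Finally, let $\bar y$ be the pointwise projection of $y_\gamma$ onto $[y_a,y_b]$. Since $J(y_\gamma,u_\gamma)\le J(y^*,u^*)$, Assumption 2.2 gives

$$c\eta_\gamma^2\le\langle\mu^*,y_\gamma-y^*\rangle\le\langle\mu^*,y_\gamma-\bar y\rangle\le C\delta_\gamma .\qquad\square$$

**Remark 3.2:** Consider instead the scalar equation $-\Delta y=\mathcal Bu$, with $y=g>0$ on $\Gamma$ and the constraint $y\ge0$. Since $\mu_\gamma\le0$, the maximum principle gives $\lambda_\gamma\ge-C$, and hence $\Delta y_\gamma\le C$. The mean of $y_\gamma$ over $B_r(x_0)$ is therefore at most $y_\gamma(x_0)+Cr^2$. So (7) holds with $\Theta(r)=r^2$, and $\delta_\gamma+j_\gamma+\eta_\gamma^2\le C\gamma^{-2/(d+2)}$ for every control domain. This is the last column of the table in Sect. 1.

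## 4. Problems with a Dirac Multiplier

From now on, $\bar\omega\subset\Omega$, $0\in\partial\omega$, and

$$y_a=(0,-1,\dots,-1),\qquad y_b=(1,\dots,1).$$

Only the bound $y_1\ge0$ will be active. The domain $\Omega$ and the parameters $\nu,\alpha$ are arbitrary.

Fix a ball $O\supset\bar\Omega$. For $f\in\mathbf L^p(O)$ with $d<p<\infty$, let $Tf$ be $E*f$ minus its first-order Taylor polynomial at $0$:

$$Tf(x)=\int_OR(x,\xi)f(\xi)\,d\xi,\qquad R(x,\xi)=E(\xi-x)-E(\xi)+(x\cdot\nabla)E(\xi).$$

Then $-\Delta Tf-f$ is a gradient. By the Calderón-Zygmund inequality, $T$ maps $\mathbf L^p(O)$ boundedly into

$$\mathcal X=\{v\in\mathbf W^{2,p}(O):\ \operatorname{div}v=0,\ v(0)=0,\ \nabla v(0)=0\}\subset\mathbf C^1(\bar O).$$

The kernel satisfies $R(tx,t\xi)=t^{2-d}R(x,\xi)$ and, for $|\theta|=1$,

$$|R(\theta,\xi)|\le C|\xi|^{1-d}(1+|\xi|)^{-1}+C\chi_{\{|\xi|<2\}}|\xi-\theta|^{-1}.\tag{8}$$

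Integration gives

$$|Tf(x)|\le C|x|^2\log(2+1/|x|)\ \text{ if }|f|\le1,\qquad |Tf(x)|\le C|x|^2\ \text{ if }|f(\xi)|\le|\xi|^{1/2}.\tag{9}$$

For $b\in\mathbb R^d$, let $U_b$ be the first component of $T(\chi_\omega(Ee_1+b))$. The next theorem reduces the construction to a sign condition on this explicit function.

**Theorem 4.1:** *Suppose that $\chi_\omega Ee_1\in\mathbf L^p$ for some $p>d$ and that, for some $b$,*

$$U_b(x)\ge c|x|^2\log(1/|x|)\quad\text{near }0.\tag{10}$$

*Then for every small $\varepsilon>0$ there are data $z_d\in\mathbf C^\infty(\bar\Omega)$ and $g$, the trace of a function smooth near $\Gamma$, both of size $O(\varepsilon)$ in $C^1$, with the following properties. Put $m=\varepsilon\alpha\nu^2$.*

*(a) Problem $(\mathcal P)$ has a unique solution. It satisfies Assumptions 2.1 and 2.2, with the Lagrange multiplier $\mu^*=-m\,\delta_0e_1$. Moreover, $u^*-\varepsilon\nu Ee_1\in\mathbf H^1(\omega)\cap\mathbf L^\infty(\omega)$, so $u^*$ is unbounded.*

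*(b) We have $y_1^*>0$ in $\bar\Omega\setminus\{0\}$. Near $0$, $y_1^*\ge\frac\varepsilon2U_b$ and $y_1^*=\varepsilon U_{b_\varepsilon}+O(|x|^2)$, where $b_\varepsilon=b+O(\varepsilon)$.*

*(c) All solutions of $(\mathcal P_\gamma)$ converge to $(y^*,u^*)$ as $\gamma\to\infty$. There are $c,t_0>0$ such that*

$$m\delta_\gamma\ge-m\,y_{\gamma,1}(0)\ge j_\gamma\ge ct-\gamma t^2\,|\{y_1^*<t\}|,\qquad 0<t<t_0.\tag{11}$$

**Proof:** We begin with the singular part of the adjoint state. Take $\psi\in C_c^\infty(\Omega)$ equal to $1$ near $0$, and set

$$\Lambda=(\Delta-\nabla\operatorname{div})\Big[\psi\Big(\Phi e_1+\frac{|x|^2}{2d-2}\,b\Big)\Big].$$

This field is solenoidal, compactly supported, smooth away from $0$, and equal to $Ee_1+b$ near $0$. Since $-\Delta^2\Phi=\delta_0$, there is $\varphi\in\mathbf C_c^\infty(\Omega)$ with

$$-(\Lambda,\Delta w)=w_1(0)+(\varphi,w)\qquad\text{for all }w\in\mathcal W.\tag{12}$$

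The field $Z=|x|^2e_1-2x_1x_2e_2$ belongs to $\mathcal X$, and $\Delta Z$ is a gradient. By (9) and (10), we can fix $k$ so large that

$$(T(\chi_\omega\Lambda)+kZ)_1\ge c|x|^2\log(2+1/|x|)\quad\text{in }\bar\Omega.\tag{13}$$

We now correct for the nonlinearity. For $(v,\zeta)\in\mathcal X\times\mathcal W$ write

$$Y=T(\chi_\omega(\Lambda+\zeta))+kZ+v .$$

With a standard mollifier $\varrho_\varepsilon$, consider the system

$$v=-\frac\varepsilon\nu T((Y\cdot\nabla)Y),$$

$$-\Delta\zeta+\nabla q=\frac{\varrho_\varepsilon*Y-Y}{\alpha\nu^2}+\frac\varepsilon\nu\Big[(Y\cdot\nabla)(\Lambda+\zeta)-(\nabla Y)^T(\Lambda+\zeta)\Big]\quad\text{in }\Omega .$$

Since $|Y(x)|\le C\|Y\|_{\mathcal X}|x|$ and $|\nabla\Lambda|\le C|x|^{1-d}$, the bracket has $L^2$ norm at most $C\|Y\|_{\mathcal X}(1+\|\zeta\|_{\mathbf H^2})$. Also $\|\varrho_\varepsilon*Y-Y\|\le C\varepsilon\|Y\|_{\mathcal X}$. The system is therefore a fixed point equation for a quadratic map whose size and Lipschitz constant on the unit ball of $\mathcal X\times\mathcal W$ are $O(\varepsilon)$. It has a solution of norm $O(\varepsilon)$. Define

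$$y^*=\varepsilon Y,\quad \lambda^*=\varepsilon\alpha\nu(\Lambda+\zeta),\quad u^*=\alpha^{-1}\lambda^*|_\omega,\quad z_d=\varrho_\varepsilon*y^*+m\varphi,\quad g=y^*|_\Gamma .$$

The first equation of the system says that $y^*$ solves the Navier-Stokes equations in $O$ with force $\mathcal Bu^*$. In particular, $y^*$ is smooth near $\Gamma$. The second equation and (12) give the adjoint equation

$$(\lambda^*,\mathcal A_{y^*}w)=(z_d-y^*,w)+m\,w_1(0)\qquad\text{for all }w\in\mathcal W.\tag{14}$$

By (9), $|v|\le C\varepsilon|x|^2$ and $|T(\chi_\omega\zeta)|\le C\varepsilon|x|^2\log(2+1/|x|)$, while $T(\chi_\omega(\zeta-\zeta(0)))=O(|x|^2)$. Together with (10) and (13), this proves (b) with $b_\varepsilon=b+\zeta(0)$. For small $\varepsilon$ all other bounds are inactive, and $\mathcal M(y^*)\le\nu/2$.

To prove optimality, let $(y,u)$ be any solution of the state equations and let $w=y-y^*$. Testing (1) with $\lambda^*$ and using (14), we obtain

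$$J(y,u)-J(y^*,u^*)=m\,y_1(0)+\tfrac12\|w\|^2+\tfrac\alpha2\|u-u^*\|^2+((w\cdot\nabla)w,\lambda^*).$$

The last term is at most $C\varepsilon\|w\|_V^2$ in modulus. This follows from $\Lambda\in\mathbf L^4$ for $d=2$ and from Hardy's inequality for $d=3$. By (2), for small $\varepsilon$,

$$\tfrac\alpha4\|u-u^*\|^2\le J(y,u)-J(y^*,u^*)-m\,y_1(0)\le C\|u-u^*\|^2 .\tag{15}$$

Hence $(y^*,u^*)$ is the unique solution of $(\mathcal P)$, and Assumption 2.2 holds.

Let $\lambda^0\in\mathcal W$ solve the adjoint equation with right-hand side $z_d-y^*$. By (14),

$$m\,(S_{y^*}\mathcal Bh)_1(0)=(\lambda^*-\lambda^0,\mathcal Bh).$$

The function $\lambda^*-\lambda^0$ is unbounded on $\omega$, so this functional is not zero. Choose

$$h_0\in\mathbf L^\infty(\omega)\quad\text{with}\quad(S_{y^*}\mathcal Bh_0)_1(0)=1.\tag{16}$$

By (b), a small positive multiple of $h_0$ satisfies Assumption 2.1. This proves (a).

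The inequality $j_\gamma\ge0$ and (2) show that $y_\gamma$ is bounded in $\mathbf H^2$ and that its violation tends to zero in $L^2$. Hence $\delta_\gamma\to0$. Now (15) gives $u_\gamma\to u^*$ and $j_\gamma\le-m\,y_{\gamma,1}(0)\le m\delta_\gamma$.

For the last inequality in (11), take $u=u^*-c_1th_0$, with $c_1>0$ so small that $\|G(u)-y^*\|_{\mathbf L^\infty}\le t$ for small $t$. By (15) and (16), $J(G(u),u)\le J(y^*,u^*)-ct$. The state $G(u)$ violates the bounds only on $\{y_1^*<t\}$, and by at most $t$. Using this pair as a competitor in $(\mathcal P_\gamma)$ completes the proof. □

## 5. Lower Bounds

In each example we verify (10) and then fix a sufficiently small $\varepsilon$. The resulting estimates hold for all large $\gamma$ and all solutions of $(\mathcal P_\gamma)$.

### 5.1. Corners in two dimensions

Let $d=2$, and let $\omega$ coincide in a ball $B_{r_0}$ with the sector $\mathcal S$ spanned by an arc $\Sigma$ of the unit circle. We identify $\Sigma$ with an interval of polar angles $\vartheta$. The integrability hypothesis of Theorem 4.1 holds for every finite $p$. Define

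$$H=\int_\Sigma D^2E_{11}\,d\vartheta=\frac1{4\pi}\int_\Sigma\begin{pmatrix}\cos4\vartheta&\sin2\vartheta+\sin4\vartheta\\ \sin2\vartheta+\sin4\vartheta&-2\cos2\vartheta-\cos4\vartheta\end{pmatrix}d\vartheta,\tag{17}$$

$$\tilde R(x,\xi)=R(x,\xi)-\tfrac12\chi_{\{|\xi|>|x|\}}(x\cdot\nabla)^2E(\xi).$$

**Lemma 5.1:** *Let $L=\log(1/|x|)$. As $x\to0$,*

$$U_b(x)=\frac{L^2}{16\pi}\,x^THx+L|x|^2\,\Psi_b(x/|x|)+O(|x|^2),$$

*where $\Psi_b$ is the continuous function on the unit circle given by*

$$\Psi_b(\theta)=\frac1{4\pi}\int_{\mathcal S}\tilde R_{11}(\theta,\xi)\,d\xi+\frac12\int_\Sigma e_1\cdot\big[(\theta\cdot\nabla)^2E(\sigma)\big]\Big(b+\frac{\sigma_1\sigma}{4\pi}\Big)\,d\sigma .$$

**Proof:** The set $\omega\setminus B_{r_0}$ contributes $O(|x|^2)$ to $U_b$. For $\xi=s\sigma$ with $|\sigma|=1$,

$$E(\xi)e_1+b=\frac{\log(1/s)}{4\pi}\,e_1+\Big(b+\frac{\sigma_1\sigma}{4\pi}\Big).$$

The kernel $D^2E$ is homogeneous of degree $-2$, and

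$$\int_{|x|}^{r_0}\log(1/s)\,\frac{ds}s=\frac{L^2}2+O(1),\qquad\int_{|x|}^{r_0}\frac{ds}s=L+O(1).$$

So $R-\tilde R$ produces the term with $H$ and the second part of $\Psi_b$. The kernel $\tilde R(\theta,\cdot)$ satisfies (8) and is $O(|\xi|^{-3})$ at infinity. It is thus integrable against $1+|\log|\xi||$, uniformly in $\theta$. Rescaling $\xi$ by $|x|$ produces the first part of $\Psi_b$, up to $O(|x|^2)$. Continuity follows from the same bounds and Vitali's theorem. □

**Example 1:** Consider a corner of opening $\beta$. If its bisector is vertical, (17) gives

$$4\pi H=\sin\beta\,\operatorname{diag}(\cos\beta,\ 2-\cos\beta),$$

which is positive definite for $0<\beta<\pi/2$. If its bisector is horizontal, then

$$4\pi H=\sin\beta\,\operatorname{diag}(\cos\beta,\ -2-\cos\beta),$$

which is positive definite for $\pi<\beta<3\pi/2$. The next theorem thus covers suitable triangles, and also reentrant corners that are arbitrarily close to flat.

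**Theorem 5.2:** *If $H$ is positive definite, then Theorem 4.1 applies with $b=0$, and for the resulting problem*

$$\delta_\gamma\asymp j_\gamma\asymp\gamma^{-1/2}\log\gamma,\qquad\|\mu_\gamma\|\asymp\gamma^{1/4}(\log\gamma)^{1/2}.$$

**Proof:** Lemma 5.1 gives $U_0\ge c|x|^2L^2$ near $0$, so (10) holds. The upper bounds follow from Theorem 3.1.

By Theorem 4.1(b), $|\{y_1^*<t\}|\le Ct/\log^2(1/t)$ for small $t$. Taking $t=c'\rho_\gamma$ in (11), with $c'$ small, gives $m\delta_\gamma\ge j_\gamma\ge c\rho_\gamma$.

Next, (7) and the Cauchy-Schwarz inequality give $\delta_\gamma\le C\|\mu_\gamma\|/(\gamma r)+C\Theta(r)$. For $r=c''\gamma^{-1/4}(\log\gamma)^{-1/2}$ with $c''$ small, the last term is at most $\delta_\gamma/2$. The lower bound for $\|\mu_\gamma\|$ follows. □

**Remark 5.3:** This example has two further consequences for [6]. First, the proof of [6, Theorem 3.2] asserts that $\mu_\gamma$ is bounded in $\mathbf L^2$. Theorem 5.2 shows that this is false in general. That proof only needs boundedness in the space of measures, which Theorem 3.1 supplies in the present setting.

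Second, the superlinear convergence result [6, Theorem 4.2] requires $\|\lambda_\gamma\|_V$ to lie below a threshold that is bounded in $\gamma$. In our example $u^*\notin\mathbf H^1(\omega)$, so $\|\lambda_\gamma\|_V\to\infty$. This sufficient condition therefore fails for all large $\gamma$, however small the data are.

**Example 2:** For the control error we use a corner at which $H$ is only semidefinite. Let $\mathcal S=\{0<\xi_1<\xi_2\}$, so that $\Sigma=(\pi/4,\pi/2)$ and $4\pi H=\operatorname{diag}(0,1)$. Here $y_1^*$ grows at different rates to the left and to the right of the contact point. This asymmetry prevents the regularized multiplier from being centered at that point unless the control error is large.

**Theorem 5.4:** *For this sector, Theorem 4.1 applies with a suitable $b$, and for the resulting problem*

$$\|u_\gamma-u^*\|\ge c\,\gamma^{-1/4}(\log\gamma)^{3/8}.$$

**Proof:** On $\mathcal S$ we have $4\pi\,\partial_1^2E_{12}=2\xi_1\xi_2(\xi_1^2-3\xi_2^2)|\xi|^{-6}<0$. Hence $\Psi_b(\pm e_1)>0$ if $b$ is a large positive multiple of $-e_2$. Lemma 5.1 then gives $U_b\ge c(L^2x_2^2+L|x|^2)$ near $0$. Theorem 4.1 applies, and

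$$y_1^*(x)\ge c\big(x_2^2\,\ell(|x|)^2+|x|^2\ell(|x|)\big)\quad\text{in }\Omega.\tag{18}$$

We next compute the asymmetry. From $4\pi E_{11}=1-\partial_2(\xi_2\log|\xi|)$ we get

$$\tilde R_{11}(e_1,\xi)-\tilde R_{11}(-e_1,\xi)=-\frac1{4\pi}\,\partial_2\Big[\xi_2\Big(\log\frac{|\xi-e_1|}{|\xi+e_1|}+\frac{2\xi_1}{|\xi|^2}\Big)\Big].$$

The bracket vanishes at infinity. We integrate over $\xi_2>\xi_1=s$, and then by parts in $s$. For every $b$ this gives

$$16\pi^2\big(\Psi_b(e_1)-\Psi_b(-e_1)\big)=\int_0^\infty\Big(1-s\operatorname{artanh}\frac{2s}{1+2s^2}\Big)ds=\int_0^\infty\frac{s^2+\frac12}{1+4s^4}\,ds=\frac\pi4 .\tag{19}$$

Introduce the scales

$$t=\gamma^{-1/2}(\log\gamma)^{3/4},\qquad r_1=\Big(\frac t{\log\gamma}\Big)^{1/2},\qquad r_2=\frac{t^{1/2}}{\log\gamma},$$

so that $\gamma tr_1r_2=1$. Write $x=(r_1X_1,r_2X_2)$ and $P_\gamma(X)=y_1^*(x)/t$. By Theorem 4.1(b), Lemma 5.1 and (19), $P_\gamma$ converges almost everywhere to

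$$P(X)=aX_2^2+a_\pm X_1^2\quad\text{for }\pm X_1>0,\qquad\text{where }a>0,\ \ a_+>a_->0 .$$

Suppose, contrary to the assertion, that $\eta_\gamma=o(t^{1/2})$ along a sequence. For large $\gamma$ only the bound $y_1\ge0$ is violated, so

$$-\mu_\gamma\,dx=e_1\,n_\gamma(X)\,dX,\qquad n_\gamma=\max(0,-y_{\gamma,1}/t).$$

Every $w\in H^2(\Omega)$ satisfies $|w(x)-w(0)|\le C\|w\|_{H^2}|x|\,\ell(|x|)^{1/2}$, see [2]. We apply this to $y_\gamma-y^*$ and use (2) and (18). With $\tau_\gamma=-y_{\gamma,1}(0)/t$, we obtain

$$n_\gamma=\max\big(0,\ \tau_\gamma-P_\gamma+o(1)P_\gamma^{1/2}\big),$$

where $o(1)$ is uniform in $X$. By (11), $\tau_\gamma\ge0$. Since $\int n_\gamma$ is bounded, Fatou's lemma shows that $\tau_\gamma$ is bounded. It follows that $n_\gamma\le C$, and that $P_\gamma\le C$ on the support of $n_\gamma$. By (18), these supports lie in a fixed ball. Along a subsequence, therefore, $\tau_\gamma\to\tau$ and

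$$n_\gamma\to\max(0,\tau-P)\quad\text{in }L^1(\mathbb R^2).\tag{20}$$

We now test the optimality systems. Let $h\in\mathbf L^2(\omega)$ and $v=S_{y^*}\mathcal Bh$. Subtract (14) with $w=v$ from (4) with $f=\mathcal Bh$. Since $\|S_{y_\gamma}-S_{y^*}\|\le C\eta_\gamma$ and $\|\mu_\gamma\|_{\mathbf L^1}\le C$, we get

$$\Big|\int v_1(x)\,n_\gamma\,dX-m\,v_1(0)\Big|\le C\eta_\gamma\|h\|.\tag{21}$$

The convective terms in $\mathcal A_{y^*}v$ have $\mathbf L^4$ norm at most $C\|h\|$. By Lemma 2.3,

$$|\nabla(v-\nu^{-1}E*\mathcal Bh)|\le C\|h\|\quad\text{near }0.\tag{22}$$

For the control $h_0$ of (16), the function $v$ is Lipschitz near $0$. Thus (21) gives

$$\Big|\int n_\gamma\,dX-m\Big|\le C(\eta_\gamma+r_1)=o(t^{1/2}).$$

In particular, $\tau>0$. As $|v_1(0)|\le C\|h\|$ for every $h$, (21) now implies, uniformly in $h$,

$$\int\big(v_1(x)-v_1(0)\big)\,n_\gamma\,dX=o(t^{1/2})\,\|h\|.\tag{23}$$

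Take $s=\gamma^{-1/8}$ and $h=-\chi_{\omega\setminus B_s}\,\partial_1Ee_1$. Then $\|h\|^2\asymp\log\gamma$, and

$$\partial_1(E*\mathcal Bh)_1(0)=\|h\|^2,\qquad|\partial_2(E*\mathcal Bh)_1(0)|\le C\log\gamma,\qquad|D^2(E*\mathcal Bh)|\le C/s\ \text{ in }B_{s/2}.$$

With (22), we obtain for bounded $X$

$$v_1(x)-v_1(0)=\frac{\|h\|^2r_1}\nu X_1+O\Big(r_2\log\gamma+\frac{r_1^2}s+r_1\|h\|\Big)=\frac{\|h\|^2r_1}\nu\big(X_1+o(1)\big).$$

Since $\|h\|r_1\asymp t^{1/2}$, (23) forces $\int X_1n_\gamma\,dX\to0$. But by (20) this integral converges to

$$\int X_1\max(0,\tau-P)\,dX=c_\tau\Big(\frac1{a_+}-\frac1{a_-}\Big),\qquad c_\tau>0,$$

which is not zero. This contradiction proves the theorem. □

### 5.2. Cusps in three dimensions

**Example 3:** Let $d=3$, write $x=(x_1,x')$, and fix $0<\kappa<1$. Let $\omega$ coincide in a ball $B_{r_0}$ with the set

$$\{x:\ |x_1|<|x'|^{1+\kappa}\}.$$

This is a layer perpendicular to the constrained velocity component, pinched at the origin. The loss relative to the Poisson equation is now a power of $\gamma$ when $\kappa$ is small.

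**Theorem 5.5:** *For this control domain, Theorem 4.1 applies with $b=0$, and for the resulting problem*

$$\min(\delta_\gamma,j_\gamma)\ge c\,\gamma^{-(1+\kappa)/4},\qquad\|u_\gamma-u^*\|\ge c\,\gamma^{-(1+\kappa)/8}.$$

*Hence, for $d=3$, the exponents in the bounds of Theorem 3.1 for $\delta_\gamma$, $j_\gamma$ and $\eta_\gamma$ cannot be improved.*

**Proof:** Since $|\omega\cap B_r|\asymp r^{3+\kappa}$ for small $r$, we have $\chi_\omega Ee_1\in\mathbf L^p$ for $p<3+\kappa$. We claim that

$$U_0(x)\ge c|x|^{1+\kappa}\quad\text{near }0.\tag{24}$$

Let $|\theta|=1$. After rescaling by $r$, parametrize the layer by $\xi=(sr^\kappa|\xi'|^{1+\kappa},\xi')$ with $|s|<1$. This gives

$$\frac{U_0(r\theta)}{r^{1+\kappa}}=\int_{-1}^1\int_{\mathbb R^2}\chi_{\{|\xi|<r_0/r\}}\;e_1\cdot R(\theta,\xi)E(\xi)e_1\;|\xi'|^{1+\kappa}\,d\xi'\,ds+O(r^{1-\kappa}).$$

By (8), the integrand is bounded in modulus by

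$$C|\xi'|^{\kappa-2}(1+|\xi'|)^{-1}+C\chi_{\{|\xi'|<2\}}|\xi'-\theta'|^{-1}.$$

These majorants are uniformly integrable and have uniformly small tails. By Vitali's theorem, along any sequence $(r_n,\theta_n)\to(0,\theta)$ the quotient converges to

$$W(\theta)=\frac1{4\pi}\int_{\mathbb R^2}R_{11}(\theta,(0,\xi'))\,|\xi'|^\kappa\,d\xi'.$$

By compactness of the sphere, (24) follows once we show that $W(\theta)>0$ for every $\theta$.

The identity $8\pi E_{11}(x)=\Delta_{x'}|x|$ gives $8\pi R_{11}(\theta,(0,\xi'))=\Delta_{\xi'}Q$ for $\xi'\ne0$, where

$$Q(\xi')=|\xi-\theta|-|\xi|+\frac{\theta\cdot\xi}{|\xi|},\qquad\xi=(0,\xi').$$

Convexity of the Euclidean norm implies $Q\ge0$, and $Q$ does not vanish identically. Away from $0$, the function $Q$ is locally of class $W^{2,1}$. Near $0$ we have $Q=O(1)$ and $\nabla Q=O(|\xi'|^{-1})$. At infinity we have $Q=O(|\xi'|^{-1})$ and $\nabla Q=O(|\xi'|^{-2})$. The boundary terms in Green's formula on $\{s_1<|\xi'|<s_2\}$ are therefore $O(s_1^\kappa+s_2^{\kappa-1})$. Since $\Delta_{\xi'}|\xi'|^\kappa=\kappa^2|\xi'|^{\kappa-2}$, we conclude that

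$$W(\theta)=\frac{\kappa^2}{32\pi^2}\int_{\mathbb R^2}Q(\xi')\,|\xi'|^{\kappa-2}\,d\xi'>0 .$$

This proves (24), and hence (10).

By Theorem 4.1(b), $|\{y_1^*<t\}|\le Ct^{3/(1+\kappa)}$. For $t=\gamma^{-(1+\kappa)/4}$, inequality (11) gives

$$m\delta_\gamma\ge j_\gamma\ge(c-C\gamma^{-\kappa/4})\,t,$$

which is the first assertion.

For the control, Theorem 3.1 and (4) give $\|\lambda_\gamma\|_{\mathbf C^{0,1/2}}\le C\gamma^{3/8}$. Together with (6) for $s=\gamma^{-1/4}$, this yields

$$|\lambda_\gamma|\le Cs^{-1}+Cs^{1/2}\gamma^{3/8}\le C\gamma^{1/4}$$

in a fixed neighborhood of $0$. On the other hand, $|u^*(x)|\ge c/|x|$ in $\omega$ near $0$, by Theorem 4.1(a). For $r=c'\gamma^{-1/4}$ with $c'$ small, it follows that $|u^*-u_\gamma|\ge c/(2r)$ on $\omega\cap B_r$. Therefore

$$\|u_\gamma-u^*\|^2\ge c\,r^{-2}|\omega\cap B_r|\ge c\,\gamma^{-(1+\kappa)/4}.\qquad\square$$

**Remark 5.6:** The measure-valued multipliers of the general theory [3], [5], [6] thus have atoms in some problems with constant bounds and smooth $z_d$ and $g$. Our examples need a singular point of $\partial\omega$. They do not determine the worst-case rates for smooth control domains or, when $d=3$, for Lipschitz ones. We also do not know whether a single three-dimensional problem attains the exponents $1/4$ and $1/8$.
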